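\documentclass[a4paper,reqno,12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\EE{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\cM{{\mathcal M}}
\def\cH{{\mathcal H}}
\def\cS{{\mathcal S}}
\def\cC{{\mathcal C}}
\def\one{{\mathbf 1}}

\title[Random Hypersurfaces and Mizohata--Takeuchi Estimates]{Random Hypersurfaces and Estimates of Mizohata--Takeuchi Type for All Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $E_\phi$ be the Fourier extension operator for the graph of a function $\phi$ on $[0,1]^{d-1}$, and let $X$ be the X-ray transform. For $1\le s\le 3$ and almost every $\phi\in C^s$, in the sense of prevalence, we prove that
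\[
\int_{B_R}|E_\phi g|^2w\lesssim_{\phi,\epsilon}R^{\frac{(d-1)(s-1)}{2s}+\epsilon}\,\|Xw\|_\infty\|g\|_2^2
\]
for all weights $w$ simultaneously. In particular, almost every $C^2$ graph in the plane has loss at most $R^{1/4+\epsilon}$. This is below the exponent $1/3$, which is the limit of the wave packet axioms and which cannot be lowered for a Baire generic $C^2$ curve. Almost every $C^1$ graph satisfies the local Mizohata--Takeuchi estimate, in every dimension. We also show that on almost every $C^2$ graph, all measures of dimension $\alpha\le \frac{2d}{3}-1$ have the best possible average Fourier decay, up to $R^\epsilon$. On the paraboloid this fails as soon as $\alpha>\frac{d-1}{2}$.
\end{abstract}

\maketitle

\section{Introduction}

Let $d\ge2$ and $n=d-1$. The extension operator for the graph of a $C^1$ function $\phi:[0,1]^n\to\R$ is
\[
E_\phi g(x,t)=\int_{[0,1]^n}e^{2\pi i(x\cdot\xi+t\phi(\xi))}g(\xi)\,d\xi,\qquad (x,t)\in\R^n\times\R .
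\]
Restriction estimates bound the volume of the set where $|E_\phi g|$ is large, and weighted estimates describe how this set can be arranged in space. For a weight $w\ge0$ let $\|Xw\|_\infty$ be the supremum of its integrals over lines. Let $M_\phi(R)$ be the least constant such that
\[
\int_{B_R}|E_\phi g|^2w\le M_\phi(R)\,\|Xw\|_\infty\|g\|_2^2
\]
for all $w$ and $g$. The Mizohata--Takeuchi conjecture asserted that $M_\phi(R)$ is bounded. Cairo \cite{Cai} showed that $M_\phi(R)\gtrsim\log R$ for every non-affine $\phi\in C^2$, which left the following version.

\begin{conjecture}[Local Mizohata--Takeuchi]\label{conj}
For every $\epsilon>0$ we have $M_\phi(R)\lesssim_{\phi,\epsilon}R^\epsilon$.
\end{conjecture}

The conjecture is usually posed for $C^2$ hypersurfaces, but the statement makes sense in $C^1$. Three results about it form the background to this paper. The first was proved by Carbery, Iliopoulou and Wang using refined decoupling.

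\begin{theorem}[\cite{CIW}]\label{ciw}
If $\phi\in C^2$ has positive definite Hessian, then $M_\phi(R)\lesssim_{\phi,\epsilon} R^{\frac{d-1}{d+1}+\epsilon}$.
\end{theorem}

An example of Guth \cite{Gut}, worked out in \cite{CIW}, shows that the usual axioms for wave packets cannot give a smaller exponent. Cairo and Zhang then found a dense set of $C^2$ hypersurfaces on which no smaller exponent is valid, and Gottlieb Fenves proved that this behavior is generic in the sense of Baire category.

\begin{theorem}[\cite{CZ}, \cite{GF}]\label{baire}
For all $\phi$ in a dense $G_\delta$ subset of $C^2([0,1]^n)$,
\[
\limsup_{R\to\infty}\frac{\log M_\phi(R)}{\log R}\ge\frac{d-1}{d+1}.
\]
\end{theorem}

Most recently, Cairo, Gottlieb Fenves, Kova\v{c}, Oliveira, Zakharov and Zhang disproved Conjecture \ref{conj} for all non-flat hypersurfaces that are slightly smoother than $C^2$.

\begin{theorem}[\cite{CGKOZZ}]\label{smooth}
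If $\phi\in C^{2,\beta}$ for some $0<\beta\le1$ and $\phi$ is not affine, then $M_\phi(R)\gtrsim_\phi R^{c}$ for some $c=c(\beta)>0$.
\end{theorem}

These counterexamples are built from lattices, so it is natural to ask what happens in the absence of arithmetic structure. Mulherkar \cite{Mul} fixed the hypersurface and made the weight random. He showed by chaining that a random union of about $R^{d-1}$ unit balls in $B_R$ satisfies the conjectured estimate with high probability. A result of this kind does not bound $M_\phi(R)$, which is a supremum over all weights.

In this paper we make the hypersurface random and put the weight inside the supremum. The weight may then be chosen with full knowledge of the hypersurface, and we obtain bounds for $M_\phi(R)$ itself.

\subsection{Main Results}

For $1\le s\le3$, let $C^s$ be the Banach space of restrictions to $[0,1]^n$ of real functions of class $C^s$ on $\R^n$. When $s$ is not an integer this is the usual H\"older class.

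We use \emph{almost every} in the sense of prevalence \cite{Chr,HSY}. A Borel set $G\subseteq C^s$ is prevalent if there is a compactly supported probability measure $\nu$ on $C^s$ with $\nu(G-\phi_0)=1$ for every $\phi_0\in C^s$. A property holds for almost every $\phi$ if it holds on a prevalent set. In a finite dimensional space this agrees with the notion given by Lebesgue measure. Prevalent sets are dense. Hence for $s\ge2$ our results apply to uniformly convex hypersurfaces arbitrarily $C^s$-close to the paraboloid.

\begin{theorem}[Main Theorem]\label{main}
Let $d\ge2$ and $1\le s\le3$. For almost every $\phi\in C^s$, every $\epsilon>0$ and every $R\ge1$,
\[
M_\phi(R)\lesssim_{\phi,\epsilon}R^{\frac{(d-1)(s-1)}{2s}+\epsilon}.
\]
In particular:
\begin{enumerate}
\item If $d=2$, then $M_\phi(R)\lesssim_{\phi,\epsilon}R^{1/4+\epsilon}$ for almost every $\phi\in C^2$.
\item In every dimension, the estimate in Conjecture \ref{conj} holds for almost every $\phi\in C^1$.
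\end{enumerate}
\end{theorem}

Thus in the plane the dense $G_\delta$ set of Theorem \ref{baire} is a null set, and category and measure give different answers to the problem. For $d=2$ and $2<s<3$ our exponent is still less than $1/3$, while Theorem \ref{smooth} shows that some power loss is necessary.

We do not claim that $1/4$ is sharp, and we do not decide whether Conjecture \ref{conj} holds for almost every $C^2$ curve. For convex hypersurfaces with $s\ge2$ and $d\ge3$, Theorem \ref{main} does not improve on Theorem \ref{ciw}. In higher dimensions the gain for $C^2$ hypersurfaces appears in two natural classes of weights. The first is the class of fractal measures, where we obtain an optimal exponent.

\begin{theorem}[Optimal Fourier decay]\label{decay}
Let $d\ge2$ and $1\le s\le3$. Almost every $\phi\in C^s$ has the following property. Let $0<\alpha\le\frac{2d}{s+1}-1$, and let $\mu$ be any probability measure on the unit ball of $\R^d$ with $\mu(B)\le C_\mu r^\alpha$ for every $r>0$ and every ball $B$ of radius $r$. Then for all $\epsilon>0$ and $R\ge1$,
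\begin{equation}\label{decayeq}
\int_{[0,1]^n}|\widehat\mu(R\xi,R\phi(\xi))|^2\,d\xi\lesssim_{\phi,\epsilon}C_\mu R^{-\alpha+\epsilon}.
\end{equation}
\end{theorem}

The exponent $\alpha$ cannot be increased on any hypersurface, as the uniform measure on a ball of radius $c/R$ shows. Mattila \cite{Mat} proved the analogue of \eqref{decayeq} on the sphere for $\alpha\le\frac{d-1}2$. For larger $\alpha$, Du and Zhang \cite{DZ} obtained the exponent $\frac{d-1}{d}\alpha$. The estimate \eqref{decayeq} is false on the paraboloid for $\alpha>\frac{d-1}{2}$ \cite{BBCRV}, and on the sphere for $\alpha>\frac d2$ \cite{LR}. For $s=2$ our range is $\alpha\le\frac{2d}3-1$. So almost every $C^2$ graph behaves strictly better than the paraboloid when $d\ge4$, and strictly better than the sphere when $d\ge7$.

The second class consists of weights that are spread evenly at density at most $1/R$, which is the density considered in \cite{Mul}. The hypothesis is deterministic.

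\begin{theorem}[Evenly spread weights]\label{spread}
Almost every $\phi\in C^2$ has the following property. Let $R\ge1$. Suppose that $d\ge3$ and $w$ has mass at most $A$ on every ball of radius $R^{1/d}$, or that $d=2$ and $w$ has mass at most $A$ on every rectangle of area $R$. Then
\[
\int_{B_R}|E_\phi g|^2w\lesssim_{\phi,\epsilon}A\,R^{\frac{d-1}{d+3}+\epsilon}\|g\|_2^2 .
\]
\end{theorem}

If such a weight has mass $\sim AR^{d-1}$ in $B_R$, then $\|Xw\|_\infty\gtrsim A$. For these weights the exponent $\frac{d-1}{d+1}$ of Theorem \ref{ciw} is therefore lowered to $\frac{d-1}{d+3}$ in every dimension.

Finally, we determine the local $L^2$ restriction exponent of almost every rough graph. For $s<2$ it is below the Tomas--Stein exponent.

\begin{theorem}\label{restriction}
Let $1\le s\le2$ and $p=2+\frac{2s}{d-1}$. For almost every $\phi\in C^s$ we have $\|E_\phi g\|_{L^p(B_R)}\lesssim_{\phi,\epsilon}R^\epsilon\|g\|_2$ for all $\epsilon>0$ and $R\ge1$. No $\phi\in C^s$ satisfies this with a smaller value of $p$.
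\end{theorem}

All four theorems follow from one inequality. Fix $s$. By an \emph{$r$-tube} we mean the $r^{1/s}$-neighborhood of a line segment of length $r$. For a finite Borel measure $w\ge0$ and $r\ge1$, put
\[
H(w;r)=r^{-n/s}\Big(\sup_B w(B)\Big)^{1/2}\Big(\sup_T w(T)\Big)^{1/2},
\]
where $B$ ranges over balls of radius $r$ and $T$ ranges over $r$-tubes.

\begin{theorem}\label{technical}
Let $d\ge2$ and $1\le s\le3$. For almost every $\phi\in C^s$ and every $\epsilon>0$ there is a constant $C$ such that for all $R\ge1$, all finite Borel measures $w\ge0$ and all $g$,
\begin{equation}\label{techa}
\int_{B_R}|E_\phi g|^2\,dw\le CR^\epsilon\sup_{1\le r\le R}H(w;r)\,\|g\|_2^2 .
\end{equation}
If $w$ has a density bounded by $1$, then for all $1\le\rho\le R$ we also have
\begin{equation}\label{techb}
\int_{B_R}|E_\phi g|^2\,dw\le CR^\epsilon\Big(\rho+\sup_{\rho\le r\le R}H(w;r)\Big)\|g\|_2^2 .
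\end{equation}
\end{theorem}

\subsection{Construction of the Random Hypersurface}

For $j\ge0$ set
\[
r_j=2^{sj},\qquad a_j=(j+1)^{-2}r_j^{-1},\qquad D_j=[-2^{-j},1+2^{-j}]^n .
\]
Let $\Theta_j$ be the set of dyadic cubes of side $2^{-j}$ in $[-1,2]^n$. For $\theta\in\Theta_j$ let $\chi_\theta$ be a smooth function equal to $1$ on $2\theta$ and supported in $3\theta$, obtained from one fixed function by translation and dilation. Let the variables $\omega_\theta$ be independent and uniform on $[0,1]$. Given any $\phi_0\in C^s$, extended to $\R^n$, define
\begin{equation}\label{model}
\phi=\phi_0+\sum_{j\ge0}a_j\sum_{\theta\in\Theta_j}\omega_\theta\chi_\theta .
\end{equation}
The $j$th term has $C^s$ norm $O((j+1)^{-2})$. Hence the series converges in $C^s$, uniformly in $\omega$. Its law $\nu$ does not depend on $\phi_0$. It has compact support, because the series is a continuous function on a product of compact intervals.

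For a cube $D$, let $\Lambda(D,r;w)$ be the least constant such that
\[
\int_D|\widehat{fw}(\xi,\phi(\xi))|^2\,d\xi\le\Lambda(D,r;w)\,\|f\|_{L^2(w)}^2
\]
whenever $f$ is supported in a ball of radius $r$. By duality, this is the best constant in the weighted extension estimate on balls of radius $r$ for the graph over $D$. Write $\Lambda_j(w)=\Lambda(D_j,r_j;w)$. Most of our work goes into the following comparison of two scales.

\begin{proposition}\label{step}
Let $\phi$ be given by \eqref{model}. Almost surely there is a constant $C$ such that for all integers $0\le j<k$ and all finite Borel measures $w\ge0$,
\[
\Lambda_k(w)\le Ck^2\Lambda_j(w)+Ck^3\,2^{n(k-j)}H(w;r_k).
\]
\end{proposition}

\subsection{Ideas Behind the Proof}

Take $d=s=2$ and $\|Xw\|_\infty=1$. At scale $R$ the curve consists of $R^{1/2}$ arcs, each of which has been given a small random vertical shift. The weight may consist of $R$ unit balls. There is far too little randomness for a union bound over all weights.

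We therefore compress the pair $(w,f)$, normalized so that $\|f\|_{L^2(w)}=1$. The energy of $\widehat{fw}$ near a shifted arc is $\langle Af,f\rangle$, where $A$ is a positive operator on $L^2(w)$. Suppose that about $N$ bits are enough to tell, for every arc and every shift, whether this energy is larger than about $h$. A union bound then shows that the number of arcs with energy $h$ cannot exceed a multiple of its mean by much more than $N$. These extra arcs cost $hN$ in the final estimate.

Maurey's empirical method, which is also used in \cite{Mul}, compresses $fw$ to $N$ random point masses. If one sample is inserted on both sides of $\langle Af,f\rangle$, the diagonal terms create a bias of size $\operatorname{tr}(A)/N$. This leads to the loss $\operatorname{tr}(A)\lesssim R^{1/2}$. We insert two independent samples instead. The bias disappears, and the remaining error is governed by $\|A\|_{HS}/N$. The operator $A$ behaves like one of rank $R^{1/2}$ and norm $O(1)$, so its Hilbert--Schmidt norm is $O(R^{1/4})$.

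The mean is handled by induction on scales. Averaging over the shifts thickens the curve, and a thicker curve corresponds to a smaller ball in physical space.

Several of the ingredients are borrowed. Using entropy bounds to obtain uniform estimates for random frequencies goes back to Bourgain's $\Lambda(p)$ theorem \cite{Bou89} and to Rudelson and Vershynin \cite{RV}. Our level set argument is modeled on the work of Bourgain \cite{Bou14} and of Haviv and Regev \cite{HR} on restricted isometries, where the operators $A$ have rank one. \L aba and Wang \cite{LW} iterated the $\Lambda(p)$ theorem over scales to obtain nearly optimal restriction estimates for Cantor sets, and the case $s=1$ of our results is close in spirit to theirs. The two-sample estimator is a $U$-statistic \cite{Hoe}. Similar square root savings occur in collision tests for distributions \cite{GR} and in the Katz--Trevisan bound for locally decodable codes \cite{KT}. We amplify its success probability by majority vote, as in \cite{JVV}.

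\subsection{Structure of the Paper}
\begin{itemize}
\item Section \ref{secconc} proves a concentration inequality for random Fourier multipliers that is uniform over all weights.
\item Section \ref{secstep} applies it to the caps of the random hypersurface and proves Proposition \ref{step}.
\item Section \ref{secmain} deduces Theorem \ref{technical}, and then Theorems \ref{main}--\ref{restriction}.
\item The appendix proves the standard facts from probability and Fourier analysis that we use.
\end{itemize}

\textbf{Notation:}
\begin{itemize}
\item $A\lesssim B$ means $A\le CB$. The constant may depend on $d$, $s$, the $C^s$ norm of $\phi$, and any subscripts. For \eqref{model} this norm is bounded independently of $\omega$.
\item $B_R$ is the ball of radius $R$ about the origin, and $c\theta$ is the cube concentric with $\theta$ with $c$ times its side length.
\item Points of physical space are written $z=(x,t)$, and frequencies are written $\zeta=(\xi,\lambda)$.
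\item $\widehat\mu(\zeta)=\int e^{-2\pi iz\cdot\zeta}\,d\mu(z)$ and $\check m(z)=\int e^{2\pi iz\cdot\zeta}m(\zeta)\,d\zeta$.
\end{itemize}

\section{A Concentration Inequality Uniform in the Weight}\label{secconc}

Fix $K\ge1$ and $r\ge2$. In this section constants depend only on $K$ and $d$. Let $\cM$ be a set of at most $Kr^d$ functions $m:\R^d\to[0,\infty)$, each satisfying
\begin{equation}\label{moment}
\int(1+|\zeta|)\,m(\zeta)\,d\zeta\le K .
\end{equation}
For a finite measure $w\ge0$ on $B_r$ define
\[
\cH(w)=\max_{m\in\cM}\Big(\iint|\check m(z'-z)|^2\,dw(z)\,dw(z')\Big)^{1/2}.
\]

\begin{proposition}\label{conc}
Let $m_1,\dots,m_I$ be independent random elements of $\cM$, where $I\le Kr^d$, and let $\overline m=\EE\sum_i m_i$. With probability at least $1-e^{-(\log r)^2}$, the inequality
\[
\sum_{i}\int m_i|\widehat{fw}|^2\le32\int\overline m\,|\widehat{fw}|^2+C\Big((\log r)^3\,\cH(w)+r^{-d}w(B_r)\Big)\|f\|_{L^2(w)}^2
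\]
holds for every finite measure $w\ge0$ on $B_r$ and every $f\in L^2(w)$.
\end{proposition}

Both sides are homogeneous of degree two in $w$ and in $f$. It is therefore enough to consider \emph{normalized pairs} $(w,f)$, meaning that $w$ is a probability measure on $B_r$ and $\|f\|_{L^2(w)}=1$. For such a pair put
\[
Q(m)=\int m|\widehat{fw}|^2=\langle A_mf,f\rangle_{L^2(w)},\qquad A_mf(z')=\int\check m(z'-z)f(z)\,dw(z).
\]
The operator $A_m$ is positive semidefinite, and its norm is at most its Hilbert--Schmidt norm. Hence
\begin{equation}\label{psd}
Q(m)\le\cH(w)\le K,\qquad \|A_mf\|_{L^2(w)}^2\le\cH(w)\,Q(m).
\end{equation}

The key lemma says that the level sets of $Q$ are approximated by members of a small family that does not depend on $(w,f)$.

\begin{lemma}\label{containers}
Let $N\ge1$ be an integer and let $h\ge r^{-2d}$. There is a family $\cS(N,h)$ of subsets of $\cM$, with
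\[
\log|\cS(N,h)|\le C_1N(\log r)^2,
\]
that has the following property. For every normalized pair $(w,f)$ with $\cH(w)\le Nh/1000$, there is $S\in\cS(N,h)$ such that
\begin{equation}\label{sandwich}
\{m:Q(m)\ge4h\}\subseteq S\subseteq\{m:Q(m)>h\}.
\end{equation}
\end{lemma}

\begin{proof}
Fix such a pair. Define a probability measure $p$ and a function $a$ by
\[
dp=\frac{1+|f|^2}{2}\,dw,\qquad a=\frac{2f}{1+|f|^2}.
\]
Then $|a|\le1$, $a\,dp=f\,dw$ and $|a|^2dp\le2\,dw$. Draw $z_1,\dots,z_N,z_1',\dots,z_N'$ independently from $p$, and set
\[
Z(m)=\frac1{N^2}\sum_{i,l=1}^NF_m(z_i,z_l'),\qquad F_m(z,z')=\check m(z'-z)\,a(z)\overline{a(z')}.
\]
In this proof all probabilities refer to these auxiliary samples.

We have $\EE Z(m)=Q(m)$ and $\EE|F_m|^2\le4\cH(w)^2$. Also
\[
\EE[F_m\mid z']=A_mf(z')\,\overline{a(z')},
\]
and by \eqref{psd} this has second moment at most $2\cH(w)Q(m)$. The same bound holds for $\EE[F_m\mid z]$, since $F_m(z',z)=\overline{F_m(z,z')}$. Lemma \ref{variance} in the appendix gives
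\[
\EE|Z(m)-Q(m)|^2\le\frac{4\cH(w)Q(m)}{N}+\frac{4\cH(w)^2}{N^2}\le\frac{(Q(m)+h)^2}{500}.
\]
By Chebyshev's inequality, for each $m$ we have
\begin{equation}\label{accurate}
|Z(m)-Q(m)|\le\frac{Q(m)+h}{5}
\end{equation}
with probability at least $19/20$.

Now round each sample point, and the value of $a$ at that point, to fixed grids of mesh $cr^{-2d}$ in $\R^d$ and in $\mathbb C$. Let $\widetilde Z(m)$ be computed from the rounded data by the same formula as $Z(m)$. By \eqref{moment}, $\check m$ and its gradient are bounded. So for small enough $c$,
\[
|\widetilde Z(m)-Z(m)|\le \tfrac12r^{-2d}\le \tfrac12h .
\]
Say that the sample \emph{accepts} $m$ if $\operatorname{Re}\widetilde Z(m)\ge2h$. Suppose that \eqref{accurate} holds. If $Q(m)\ge4h$, then $\operatorname{Re}Z(m)\ge3h$, so $m$ is accepted. If $Q(m)\le h$, then $\operatorname{Re}Z(m)\le\frac75h$, so $m$ is not accepted.

Take $L$ independent samples of this kind, where $L$ is the least odd integer with $2^L>|\cM|$. Let $S$ be the set of $m$ accepted by a majority of them. For a given $m$, the probability that \eqref{accurate} fails for a majority is at most $2^L20^{-L/2}\le2^{-L}$. Hence some choice of the samples satisfies \eqref{sandwich}.

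The set $S$ depends on $(w,f)$ only through the rounded data. These form a list of $2NL$ entries, each taken from a fixed set of size $r^{O(1)}$. Let $\cS(N,h)$ consist of the sets produced by all such lists. Since $L\lesssim\log r$, this family has the stated size.
\end{proof}

\begin{proof}[Proof of Proposition \ref{conc}]
Define a measure on $\cM$ by $\pi(S)=\sum_i\PP(m_i\in S)$. For fixed $S\subseteq\cM$ and $N\ge1$, Lemma \ref{chernoff} shows that
\begin{equation}\label{count}
\#\{i:m_i\in S\}\le2\pi(S)+C_2N(\log r)^2
\end{equation}
except with probability $e^{-C_2N(\log r)^2}$. Take a union bound over all $N\ge1$, all powers of two $h\in[r^{-2d},K]$, and all $S\in\cS(N,h)$. If $C_2$ is large enough, then \eqref{count} holds for all of them with probability at least $1-e^{-(\log r)^2}$. Fix an outcome in this event.

Let $(w,f)$ be any normalized pair. For each power of two $h\in[r^{-2d},\cH(w)]$, apply Lemma \ref{containers} with $N=\lceil1000\,\cH(w)/h\rceil$. Then $Nh\le1001\,\cH(w)$, so \eqref{sandwich} and \eqref{count} give
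\begin{equation}\label{level}
h\,\#\{i:Q(m_i)\ge4h\}\le2h\,\pi(\{m:Q(m)>h\})+C(\log r)^2\,\cH(w).
\end{equation}
There are $O(\log r)$ such values of $h$. Since $Q\le\cH(w)$, sums over these values satisfy
\[
Q\le8r^{-2d}+8\sum_hh\,\one_{\{Q\ge4h\}},\qquad\sum_hh\,\one_{\{Q>h\}}\le2Q .
\]
Summing \eqref{level} in $h$ therefore yields
\[
\sum_iQ(m_i)\le8Kr^{-d}+32\int_{\cM}Q\,d\pi+C(\log r)^3\,\cH(w).
\]
Since $\int Q\,d\pi=\int\overline m\,|\widehat{fw}|^2$, this is the required inequality.
\end{proof}

\section{Proof of Proposition \ref{step}}\label{secstep}

Fix $0\le j<k$, and write $r=r_k$ and $\ell=2^{-k}=r^{-1/s}$. Tile $D_k$ by dyadic cubes $\tau$ of side $\ell$, and let $\theta(\tau)\in\Theta_j$ be the cube containing $\tau$. Then
\[
2\tau\subseteq2\theta(\tau),\qquad2\tau\subseteq D_j .
\]
Let $\psi_\tau\ge0$ be smooth, equal to $1$ on $\tau$ and supported in $2\tau$, and obtained from one fixed function by translation and dilation.

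Let $P_\tau$ be the Taylor polynomial of $\phi$ of degree $\lceil s\rceil-1$ at the center of $\tau$. There is a constant $C_0$, independent of $\omega$, such that
\begin{equation}\label{taylor}
|\phi-P_\tau|\le C_0/r\quad\text{and}\quad|P_\tau|+|\nabla P_\tau|\le C_0\qquad\text{on }2\tau .
\end{equation}
The degree of $P_\tau$ is at most two. This is the reason for assuming $s\le3$.

We first bound the Hilbert--Schmidt norm attached to one cap. The proof uses the classical transport identity for the Wigner distribution, which has been applied to Mizohata--Takeuchi estimates in \cite{BGNO}. It needs no curvature.

\begin{lemma}\label{kernel}
Let $P$ be a real polynomial of degree at most two with $|\nabla P|\le C_0$ on $2\tau$, and let
\[
m(\xi,\lambda)=r\,\psi_\tau(\xi)\,\one_{\{|\lambda-P(\xi)|\le(C_0+2)/r\}} .
\]
Then every finite measure $w\ge0$ on $B_r$ satisfies
\[
\iint|\check m(z'-z)|^2\,dw(z)\,dw(z')\lesssim H(w;r)^2 .
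\]
\end{lemma}

\begin{proof}
Integrating first in $\lambda$ gives $|\check m|\lesssim|G|$, where
\[
G(x,t)=\int\psi_\tau(\xi)\,e^{2\pi i(x\cdot\xi+tP(\xi))}\,d\xi .
\]
Since $P$ has degree at most two, $P(v+\frac y2)-P(v-\frac y2)=y\cdot\nabla P(v)$. Hence
\[
|G(x,t)|^2=\int_{2\tau}\int\psi_\tau(v+\tfrac y2)\,\psi_\tau(v-\tfrac y2)\,e^{2\pi iy\cdot(x+t\nabla P(v))}\,dy\,dv .
\]
Integration by parts in $y$ gives
\[
|G(x,t)|^2\lesssim\ell^n\int_{2\tau}\big(1+\ell|x+t\nabla P(v)|\big)^{-n-1}\,dv .
\]
Fix $v$ and $z=(x,t)$. For $i\ge0$, the set of $(x',t')\in B_r$ with $\ell|x'-x+(t'-t)\nabla P(v)|\le2^i$ is covered by $O(2^{in})$ $r$-tubes. Summing in $i$ and integrating in $v$, we get
\[
\int|G(z'-z)|^2\,dw(z')\lesssim\ell^{2n}\sup_Tw(T).
\]
Integrating in $z$ completes the proof.
\end{proof}

Since a ball of radius $r$ is covered by $O(r^{n(1-1/s)})$ $r$-tubes, we also have
\begin{equation}\label{Hlower}
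H(w;r)\gtrsim r^{-n}\sup_Bw(B),
\end{equation}
where $B$ ranges over balls of radius $r$. For a cube $D$, a scale $\rho\ge1$ and a finite complex measure $\mu$, write
\begin{equation}\label{Idef}
I(D,\rho;\mu)=\rho\int_D\int_{|u|\le1/\rho}|\widehat\mu(\xi,\phi(\xi)+u)|^2\,du\,d\xi .
\end{equation}

\textbf{Independent caps.} Write each $\tau$ as $\ell(b+[0,1]^n)$ with $b\in\Z^n$, and sort the cubes into classes according to $b$ modulo $3\cdot2^{k-j}$. There are at most $3^n2^{n(k-j)}$ classes. Fix one class $\cC$. The cubes $\theta(\tau)$ with $\tau\in\cC$ are distinct, and their triples have disjoint interiors.

Condition on all the variables other than $\omega_{\theta(\tau)}$, $\tau\in\cC$. Among the remaining variables, only $\omega_{\theta(\tau)}$ affects $\phi$ on $2\tau$, and it does so by adding the constant $a_j\omega_{\theta(\tau)}$. Thus the polynomials
\[
\widetilde P_\tau=P_\tau-a_j\omega_{\theta(\tau)},\qquad\tau\in\cC,
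\]
are fixed by the conditioning. For $u\in r^{-1}\Z\cap[0,1]$, let $m_{\tau,u}$ be the function in Lemma \ref{kernel} with $P=\widetilde P_\tau+u$. Let $\cM$ be the set of all these functions with $\tau\in\cC$. It satisfies the hypotheses of Section \ref{secconc} with $K=O(1)$. Finally put
\[
m_\tau=m_{\tau,u_\tau},\qquad u_\tau=r^{-1}\lfloor ra_j\omega_{\theta(\tau)}\rfloor .
\]
The functions $m_\tau$, $\tau\in\cC$, are conditionally independent random elements of $\cM$. By \eqref{taylor},
\begin{equation}\label{cover}
m_\tau(\xi,\lambda)=r\qquad\text{if }\xi\in\tau\text{ and }|\lambda-\phi(\xi)|\le1/r .
\end{equation}

\textbf{The mean.} Fix $(\xi,\lambda)$. The values of $\omega_{\theta(\tau)}$ for which $m_\tau(\xi,\lambda)\ne0$ lie in an interval of length $O(1/(ra_j))$. Changing $\omega_{\theta(\tau)}$ moves $\phi$ on $2\tau$ by at most $a_j\le1/r_j$. So if there is any such value, then $|\lambda-\phi(\xi)|\le C/r_j$ for every value. The conditional mean $\overline m_{\cC}$ of $\sum_{\tau\in\cC}m_\tau$ therefore satisfies
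\[
\overline m_{\cC}(\xi,\lambda)\lesssim a_j^{-1}\sum_{\tau\in\cC}\psi_\tau(\xi)\,\one_{\{|\lambda-\phi(\xi)|\le C/r_j\}},
\]
where $\phi$ is the realized function. Summing over classes and using $a_j^{-1}\le k^2r_j$, we obtain
\[
\sum_{\cC}\overline m_{\cC}(\xi,\lambda)\lesssim k^2r_j\,\one_{D_j}(\xi)\,\one_{\{|\lambda-\phi(\xi)|\le C/r_j\}} .
\]
The region on the right is covered by $O(1)$ vertical translates of the region defining $I(D_j,r_j;\cdot)$. A translation in frequency corresponds to a modulation of $f$. Hence Lemma \ref{local}(1) gives, for all $w$ and $f$,
\begin{equation}\label{mean}
\sum_{\cC}\int\overline m_{\cC}\,|\widehat{fw}|^2\lesssim k^2\Lambda_j(w)\,\|f\|_{L^2(w)}^2 .
\end{equation}

\textbf{Conclusion.} Apply Proposition \ref{conc} to each class, conditionally as above. Its conclusion holds for all classes outside an event of probability at most
\begin{equation}\label{failure}
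3^n2^{nk}e^{-(\log r_k)^2}.
\end{equation}
Fix an outcome outside this event. Let $w$ be arbitrary, and let $f$ be supported in a ball of radius $r$. Translating $w$ and $f$ together does not change $|\widehat{fw}|$, $\Lambda_j(w)$ or $H(w;r)$, so we may take this ball to be $B_r$.

Use Proposition \ref{conc} with the restriction of $w$ to $B_r$. Its error terms are bounded by Lemma \ref{kernel} and \eqref{Hlower}. Together with \eqref{cover} and \eqref{mean}, this gives
\[
I(D_k,r;fw)\le\sum_{\cC}\sum_{\tau\in\cC}\int m_\tau|\widehat{fw}|^2\lesssim\Big(k^2\Lambda_j(w)+k^32^{n(k-j)}H(w;r)\Big)\|f\|_{L^2(w)}^2 .
\]
By Lemma \ref{local}(2), the inequality of Proposition \ref{step} follows for the pair $(j,k)$, with a constant independent of $j$, $k$ and $w$.

The bounds \eqref{failure} are summable over all pairs $j<k$. By the Borel--Cantelli lemma, almost surely only finitely many pairs are exceptional. For these, Cauchy--Schwarz and \eqref{Hlower} give
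\[
\Lambda_k(w)\lesssim\sup_Bw(B)\lesssim r_k^nH(w;r_k),
\]
so it is enough to enlarge the constant. This proves Proposition \ref{step}. \qed

\section{Proofs of the Main Results}\label{secmain}

\subsection{Proof of Theorem \ref{technical}}

For fixed $\epsilon$ and $C$, the set of $\phi\in C^s$ satisfying \eqref{techa} and \eqref{techb} is closed. The set of $\phi$ for which the conclusion of the theorem holds is therefore Borel. It remains to show that, for each $\phi_0$, it contains the function \eqref{model} almost surely. Fix an outcome for which Proposition \ref{step} holds.

Let $1\le\rho\le R$. Let $j_0$ be the largest integer with $r_{j_0}\le\rho$, and let $J$ be the least integer greater than $j_0$ with $r_J\ge R$. Then $2^J\le r_J\le8R$. Fix an integer $M>2n/\epsilon$. We can pass from $j_0$ to $J$ in at most $M$ steps, each of length at most $J/M+1$. Applying Proposition \ref{step} at each step gives
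\[
\Lambda_J(w)\lesssim_{\phi,M}J^{3M}2^{nJ/M}\Big(\Lambda_{j_0}(w)+\max_{j_0<k\le J}H(w;r_k)\Big).
\]
The radii in the maximum lie in $[\rho,8R]$. By covering balls and tubes, $H(w;r)\sim H(w;r')$ whenever $r\sim r'$. Hence
\[
\Lambda([0,1]^n,R;w)\le\Lambda_J(w)\lesssim_{\phi,\epsilon}R^\epsilon\Big(\Lambda_{j_0}(w)+\sup_{\rho\le r\le R}H(w;r)\Big).
\]
For \eqref{techa}, take $\rho=1$. Then $j_0=0$, and $\Lambda_0(w)\lesssim H(w;1)$ by Cauchy--Schwarz. For \eqref{techb}, Plancherel's theorem in $x$ for each fixed $t$ shows that $\Lambda_{j_0}(w)\le2r_{j_0}\le2\rho$. \qed

\subsection{Proof of the Main Theorem (Theorem \ref{main})}

We may assume that $w$ is supported in $B_R$ and that $\|Xw\|_\infty=1$. By Fubini's theorem, a ball of radius $r$ has mass $O(r^n)$ and an $r$-tube has mass $O(r^{n/s})$. Thus
\[
H(w;r)\lesssim r^{-\frac ns+\frac n2+\frac n{2s}}=r^{\frac{n(s-1)}{2s}},
\]
and \eqref{techa} gives the result. \qed

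\begin{remark}
When $s=1$, an $r$-tube is comparable to a ball of radius $r$, so $H(w;r)\sim r^{-n}\sup_Bw(B)$. If $w$ is supported in $B_R$, this quantity is also a lower bound for the best constant in \eqref{techa}, up to a constant factor. To see this, take $g$ to be a modulated indicator function of a cube of side $c/r$. So for almost every $\phi\in C^1$, Theorem \ref{technical} determines the best constant for every such weight up to a factor $R^\epsilon$.
\end{remark}

\subsection{Proof of Theorem \ref{decay}}

Define $w(U)=C_\mu^{-1}R^\alpha\mu(U/R)$. A ball of radius $r$ has $w$-mass at most $r^\alpha$. An $r$-tube is covered by $O(r^{1-1/s})$ balls of radius $r^{1/s}$. Therefore, for $r\ge1$,
\[
H(w;r)^2\lesssim r^{-\frac{2n}s+\alpha+1-\frac1s+\frac\alpha s}=r^{\frac{(s+1)(\alpha+1)-2d}{s}}\le1 .
\]
The dual form of \eqref{techa}, applied with $f=1$, gives
\[
\int_{[0,1]^n}|\widehat w(\xi,\phi(\xi))|^2\,d\xi\lesssim_{\phi,\epsilon}R^\epsilon\,w(\R^d)=C_\mu^{-1}R^{\alpha+\epsilon}.
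\]
Since $\widehat w(\zeta)=C_\mu^{-1}R^\alpha\widehat\mu(R\zeta)$, this is \eqref{decayeq}. \qed

\subsection{Proof of Theorem \ref{spread}}

Here $s=2$. We may assume that $A=1$ and that $w$ is supported in $B_R$. Put $\rho=R^{4/(d+3)}$ and let $1\le r\le\rho$. Every ball of radius $r$ has mass $O(1+r^d/R)$.

If $d\ge3$, cover an $r$-tube by $O(r^{1/2})$ balls of radius $r^{1/2}$. This gives
\[
H(w;r)^2\lesssim r^{\frac32-d}\Big(1+\frac{r^d}R\Big)\Big(1+\frac{r^{d/2}}R\Big)\lesssim1+\frac{r^{3/2}}R+\frac{r^{(d+3)/2}}{R^2}\lesssim1,
\]
where we used $\rho\le R^{2/3}$. If $d=2$, an $r$-tube is covered by $O(1+r^{3/2}/R)$ rectangles of area $R$, and so
\[
H(w;r)^2\lesssim r^{-1}\Big(1+\frac{r^2}R\Big)\Big(1+\frac{r^{3/2}}R\Big)\lesssim1+\frac{r^{5/2}}{R^2}\lesssim1 .
\]
In both cases, \eqref{techa} applied to translates of $w$ gives $\Lambda([0,1]^n,\rho;w)\lesssim_{\phi,\epsilon}R^\epsilon$. By Lemma \ref{local}(3), passing from radius $\rho$ to radius $R$ costs a factor $R/\rho=R^{\frac{d-1}{d+3}}$. \qed

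\subsection{Proof of Theorem \ref{restriction}}

Let $\|g\|_2=1$, so that $|E_\phi g|\le1$. For $0<h\le1$ put
\[
Y=\{z\in B_R:|E_\phi g(z)|>h\},\qquad\rho=|Y|^{\frac{s}{n+s}} .
\]
We claim that $h^2|Y|\lesssim_{\phi,\epsilon}R^\epsilon\rho$. If $\rho<1$, this holds because $|Y|\le\rho$. If $\rho>R$, it follows from $\int_{B_R}|E_\phi g|^2\le2R$. Otherwise it follows from \eqref{techb} with $w=\one_Y$, since $H(w;r)\le\rho^{-n/s}|Y|=\rho$ for $r\ge\rho$.

As $p=2(n+s)/n$, the claim gives $|Y|\lesssim_{\phi,\epsilon}R^{\epsilon p/2}h^{-p}$. Integrate this against $h^{p-1}\,dh$ over $R^{-d}\le h\le1$, and use $|Y|\lesssim R^d$ for smaller $h$. This proves the estimate.

For sharpness, let $\phi\in C^s$ with $s\le2$, and let $g$ be the indicator function of a cube of side $R^{-1/s}$. On this cube $\phi$ is within $O(1/R)$ of an affine function. Hence $|E_\phi g|\gtrsim R^{-n/s}$ on a subset of $B_R$ of volume $\gtrsim R^{1+n/s}$, while $\|g\|_2=R^{-n/(2s)}$. An $L^q$ estimate with loss $R^\epsilon$ for all $\epsilon>0$ therefore forces $(1+n/s)/q\le n/(2s)$, which says that $q\ge p$. \qed

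\section{Appendix}

\subsection{Two Facts from Probability}

\begin{lemma}\label{chernoff}
If $Y$ is a finite sum of independent random variables with values in $\{0,1\}$, then $\PP(Y\ge2\EE Y+u)\le e^{-u}$ for all $u\ge0$.
\end{lemma}

\begin{proof}
If the summands have means $p_i$, then $\EE e^Y=\prod_i(1+(e-1)p_i)\le e^{2\EE Y}$. Apply Markov's inequality.
\end{proof}

\begin{lemma}\label{variance}
Let $z,z',z_1,\dots,z_N,z_1',\dots,z_N'$ be independent with a common law, and let $F=F(z,z')$ be bounded and complex valued. Then $Z=N^{-2}\sum_{i,l}F(z_i,z_l')$ satisfies
\[
\EE|Z-\EE Z|^2\le\frac{\EE|F|^2}{N^2}+\frac{\EE\big|\EE[F\mid z]\big|^2+\EE\big|\EE[F\mid z']\big|^2}{N}.
\]
\end{lemma}

\begin{proof}
The left side is $N^{-4}$ times a sum of covariances of pairs of terms. Two terms with no common variable have covariance zero. There are $N^2$ pairs of identical terms, each contributing at most $\EE|F|^2$. There are at most $N^3$ pairs sharing only their first variable, each contributing the variance of $\EE[F\mid z]$. Pairs sharing only their second variable are treated in the same way.
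\end{proof}

\subsection{A Localization Lemma from Fourier Analysis}

The next lemma is a form of the uncertainty principle. Recall the definition \eqref{Idef} of $I(D,r;\mu)$.

\begin{lemma}\label{local}
Let $D$ be a cube of side at least $1$, let $\phi$ be Lipschitz on $D$, and let $w\ge0$ be a finite measure. For $r\ge1$ the following hold, with constants depending only on $d$ and the Lipschitz constant.
\begin{enumerate}
\item $I(D,r;fw)\lesssim\Lambda(D,r;w)\|f\|_{L^2(w)}^2$ for every $f\in L^2(w)$.
\item $\Lambda(D,r;w)\lesssim\sup_fI(D,r;fw)$, where $f$ ranges over unit vectors of $L^2(w)$ supported in a ball of radius $r$.
\item $\Lambda(D,R;w)\lesssim(R/r)\,\Lambda(D,r;w)$ for $R\ge r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $\sigma$ be the image of Lebesgue measure on $D$ under $\xi\mapsto(\xi,\phi(\xi))$. Choose $b\in C_c^\infty(B_1)$ with $|\widehat b|\ge1$ on a sufficiently large fixed ball, and put $b_y(z)=b((z-y)/r)$. By Plancherel's theorem in $y$,
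\[
\int_{\R^d}|\widehat{b_yfw}(\zeta)|^2\,dy=r^{2d}\int|\widehat b(r(\zeta-\zeta'))|^2\,|\widehat{fw}(\zeta')|^2\,d\zeta' .
\]
Integrate this against $d\sigma(\zeta)$. The left side is at most
\[
\Lambda(D,r;w)\int\|b_yf\|_{L^2(w)}^2\,dy\lesssim r^d\Lambda(D,r;w)\|f\|_{L^2(w)}^2 .
\]
If $\zeta'=(\xi,\phi(\xi)+u)$ with $\xi\in D$ and $|u|\le1/r$, then $\int|\widehat b(r(\zeta-\zeta'))|^2\,d\sigma(\zeta)\gtrsim r^{-n}$. So the right side is $\gtrsim r^dI(D,r;fw)$.

(2) After a translation we may assume that $\mu=fw$ is supported in $B_r$. Choose $b\in C_c^\infty(\R)$ equal to $1$ on $[-1,1]$. Then $\mu=b(t/r)\mu$, and hence
\[
\widehat\mu(\xi,\lambda)=r\int\widehat b(ru)\,\widehat\mu(\xi,\lambda-u)\,du .
\]
By Cauchy--Schwarz and the rapid decay of $\widehat b$,
\[
|\widehat\mu(\xi,\phi(\xi))|^2\lesssim\sum_{l\in\Z}(1+|l|)^{-2}\,r\int_{|u|\le1/r}\big|\widehat\mu\big(\xi,\phi(\xi)+u+\tfrac lr\big)\big|^2\,du .
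\]
Integrate over $D$. The shift by $l/r$ amounts to replacing $f$ by $e^{-2\pi itl/r}f$, which has the same norm and support.

(3) This follows from (2), the inequality $I(D,R;\mu)\le(R/r)\,I(D,r;\mu)$, and (1).
\end{proof}

\end{document}
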